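\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,xspace}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\RSiC}{\textit{RSiC}\xspace}
\newcommand{\FF}{\textit{FirstFit}\xspace}
\newcommand{\NF}{\textit{NextFit}\xspace}
\newcommand{\OPT}{\mathit{OPT}}

\title{Renting Servers in the Cloud: A Short Analysis of \FF\\
for Equal Duration Jobs with Two Arrival Times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the problem of renting servers in the cloud, jobs are placed online on servers of unit capacity, and one pays for the total time that the servers are in use. For jobs of duration $1$ that arrive at times $0$ and $t$, with $47/84<t<1$, Masoori, Narayanan and Pankratov proved that \FF has asymptotic competitive ratio at most $\frac{168}{131}(1+t)$. We give a short, self-contained proof that consists of adding two elementary inequalities. It yields the stronger bound $\max\{2,\frac{14}{11}(1+t)\}$ for all $t\in[1/2,1)$. Their strict bound of $2$ for $t=1/2$ follows in a few more lines. If one of the two inequalities is replaced by the known $1.7$ bound for bin packing, the argument matches their lower bound for $t\in[10/17,1)$. In that range, the strict and asymptotic ratios both equal $\frac{34}{27}(1+t)$.
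\end{abstract}

\section{Introduction}

Suppose that a company runs its customers' jobs on rented machines and is billed for as long as each machine is busy. Every job has to be placed when it arrives and cannot be moved later. A simple policy is \FF: put the job on the oldest active machine that has room for it, and rent another machine only if none has. How much can this policy overpay?

This is the problem of \emph{renting servers in the cloud} (\RSiC) of Li, Tang and Cai~\cite{LTC}. It differs from bin packing even when all jobs have duration $1$ and arrive at just two times, $0$ and $t<1$, because a small job arriving at time $t$ can prolong the rental of an old server. The main upper bound of Masoori, Narayanan and Pankratov~\cite[Theorem~5.9]{MNP} says that, in this setting, \FF has asymptotic competitive ratio at most $\frac{168}{131}(1+t)$ whenever $t>47/84$.

Their proof shows that almost every server pays for itself under a suitable weighting. Four structural lemmas remove exceptional servers. The servers that receive jobs at both times are then divided into six types by their loads, and two weight functions are checked against these types.

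We count servers in aggregate, which makes the types unnecessary. An expensive server is one that receives jobs at both times, so it is counted once among the servers opened at time $0$ and once more among the servers that receive a job at time $t$. The first count is a bin packing question, and a crude estimate is enough. The second is bounded by comparing each such server with the next one. A linear combination of the two bounds proves the theorem.

Our results, all for jobs of duration $1$ with arrival times $0$ and $t$, are as follows.
\begin{enumerate}
\item For $t\in[1/2,1)$ we have $\FF\le\max\{2,\frac{14}{11}(1+t)\}\cdot\OPT+2$ (Theorem~\ref{thm:main}). This implies the theorem of~\cite{MNP} on its whole range (Corollary~\ref{cor:mnp}).
\item The two extensions to smaller $t$ given in~\cite{MNP}, which restrict the kinds of servers that \FF uses, follow from the same two inequalities (Corollary~\ref{cor:restricted}).
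\item For $t=1/2$ we have $\FF\le 2\cdot\OPT$ (Theorem~\ref{thm:strict}). This is \cite[Theorem~5.18]{MNP}, whose original proof uses ten lemmas and the theorem of D\'osa and Sgall~\cite{DS}.
\item For $t\in[10/17,1)$ the strict and asymptotic competitive ratios of \FF are exactly $\frac{34}{27}(1+t)$ (Theorem~\ref{thm:tight}). As $t\to1$, this closes the gap between $2.519$ and $2.565$ left in~\cite{MNP}.
\end{enumerate}
The first three results are proved from the definitions alone. Only the fourth relies on cited theorems.

Section~\ref{sec:related} discusses earlier work and the origin of the ideas used here. Section~\ref{sec:prelim} fixes notation, Section~\ref{sec:ff} contains the proofs, and Section~\ref{sec:conclusion} concludes.

\section{Related Work}\label{sec:related}

For bin packing, the asymptotic ratio $1.7$ of \FF was obtained with weight functions in the 1970s; see Johnson et al.~\cite{JDUGG}. Simchi-Levi~\cite{SL} proved a strict ratio of at most $7/4$, and D\'osa and Sgall~\cite{DS} lowered it to $1.7$. Sgall~\cite{Sgall} surveys these results, using weights written as a multiple of the size plus a bonus. Our Lemma~\ref{lem:early} is a weak form of these bounds with a standard proof, and we claim no novelty for it.

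For general \RSiC, the competitive ratio of \FF is at most $\mu+3$~\cite{Ren}, where $\mu$ is the longest duration divided by the shortest. The case $\mu=1$ is the subject of~\cite{MNP}. That paper also proves the lower bound $\frac{34}{27}(1+t)$, the tight ratio $2$ for \NF, and a bound for long-running uniform servers. We do not reprove these three results.

We take the server categories from~\cite{MNP}, and also the pairing and rounding argument behind Inequality~\eqref{eq:pair}, which is used there for \NF. The comparison of consecutive servers in Lemma~\ref{lem:late} has appeared before as well. It occurs in \cite[Sections~5.3 and~5.4]{MNP}, though not in the proof of the $\frac{168}{131}(1+t)$ bound. The closest statement is due to Li, Masoori, Narayanan and Pankratov~\cite[proof of Theorem~4.2]{LMNP}, whose argument gives $k_2+k_3\le X+Y+1$ in the notation below. We extend this inequality to count the remaining servers and to have no additive loss against $\OPT$. Our main observation is that adding it to a bin packing bound for the jobs of time $0$ completes the analysis.

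\section{Preliminaries}\label{sec:prelim}

Fix $t\in(0,1)$. An input is a nonempty finite sequence of jobs with sizes in $(0,1]$. The \emph{early} jobs come first and are active during $[0,1)$. The \emph{late} jobs follow and are active during $[t,1+t)$. Since all jobs are active at time $t$, a schedule is feasible exactly when the jobs on each server have total size at most $1$. The cost of a server is the length of time for which it is in use, so the servers of any schedule fall into three categories:
\begin{center}
\begin{tabular}{clccc}
Category & Jobs & Cost & Number in \FF & Number in $\OPT$\\ \hline
$C$ & early only & $1$ & $k_1$ & $p_1$\\
$D$ & early and late & $1+t$ & $k_2$ & $p_2$\\
$E$ & late only & $1$ & $k_3$ & $p_3$
\end{tabular}
\end{center}
Here $\OPT$ is a fixed optimal schedule. Using the name of a schedule also for its cost, we have
\[
\FF=k_1+(1+t)k_2+k_3,\qquad \OPT=p_1+(1+t)p_2+p_3 .
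\]
If $\FF\le\rho\cdot\OPT+c$ on all inputs for some constant $c$, then the \emph{asymptotic} competitive ratio is at most $\rho$. If this holds with $c=0$, then the \emph{strict} competitive ratio is at most $\rho$.

For a server or a set of servers $B$, the \emph{load} $X(B)$ is the total size of its jobs, and $Y(B)$ is the total size of its late jobs. We write $X$ and $Y$ for these totals over the whole input, and $A=X-Y$ for the total size of the early jobs. A job is \emph{large} if its size exceeds $1/2$, and $L$ is the number of large early jobs.

No job finishes before the last one has been placed, so loads only grow while \FF runs. Therefore
\begin{equation}\label{eq:ff}
X(B)+x>1\quad\text{whenever \FF puts a job of size $x$ on a server opened after $B$.}
\end{equation}
In particular, any two servers of \FF have combined load greater than $1$. Pairing up the members of a nonempty set $R$ of its servers gives $X(R)>\lfloor |R|/2\rfloor$, and hence
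\begin{equation}\label{eq:pair}
\lceil X(R)\rceil\ \ge\ \lfloor |R|/2\rfloor+1\ \ge\ (|R|+1)/2 .
\end{equation}
Both facts apply equally to the input formed by the early jobs alone, on which \FF opens $k_1+k_2$ servers.

\section{\FF}\label{sec:ff}

\subsection{Upper Bound for Two Arrival Times}

The first lemma counts the servers that receive a late job, together with half of the other servers.

\begin{lemma}\label{lem:late}
$\frac12k_1+k_2+k_3\ \le\ \lceil X+Y\rceil\ \le\ p_1+2p_2+2p_3$.
\end{lemma}

\begin{proof}
The second inequality holds because $X\le p_1+p_2+p_3$ and $Y\le p_2+p_3$.

For the first, let $m=k_2+k_3$. If $m=0$, apply~\eqref{eq:pair} to the set of all servers of \FF. Otherwise, let $B_1,\dots,B_m$ be its servers that contain a late job, in order of opening. By~\eqref{eq:ff}, we have $X(B_i)+Y(B_{i+1})>1$ for $i<m$. Let $R$ consist of $B_m$ and the $k_1$ servers of category $C$. Then
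\[
X+Y\ \ge\ X(R)+\sum_{i=1}^{m-1}\bigl(X(B_i)+Y(B_{i+1})\bigr)\ \ge\ X(R)+m-1 .
\]
Rounding up and using~\eqref{eq:pair} gives $\lceil X+Y\rceil\ge\frac12(k_1+2)+m-1=\frac12k_1+m$.
\end{proof}

The second lemma counts the servers that receive an early job.

\begin{lemma}\label{lem:early}
$k_1+k_2-2\ \le\ \frac32A+\frac14L\ \le\ \frac74(p_1+p_2)$.
\end{lemma}

\begin{proof}
The second inequality holds because $A\le p_1+p_2$ and $L\le p_1+p_2$.

For the first, run \FF on the early jobs alone. A server contributes at least $1$ to $\frac32A+\frac14L$ if it has load at least $2/3$ or contains a large job. Suppose that three servers $B,B',B''$, opened in this order, do neither. Since $X(B)<2/3$, every job on $B'$ or $B''$ has size greater than $1/3$, by~\eqref{eq:ff}. As their loads are below $2/3$, each of $B'$ and $B''$ holds a single job, and that job has size at most $1/2$. This contradicts~\eqref{eq:ff} for $B'$ and the job on $B''$. So all but at most two of the $k_1+k_2$ servers contribute at least~$1$.
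\end{proof}

\begin{theorem}\label{thm:main}
Suppose that all jobs have duration $1$ and arrive at time $0$ or $t$, where $t\in[1/2,1)$. Then
\[
\FF\le\max\Bigl\{2,\ \frac{14}{11}(1+t)\Bigr\}\cdot\OPT+2 .
\]
\end{theorem}

\begin{proof}
Add $\frac47$ times Lemma~\ref{lem:early} to Lemma~\ref{lem:late}, and use $3\le2(1+t)$:
\[
\frac{15}{14}k_1+\frac{11}{7}k_2+k_3\ \le\ 2p_1+3p_2+2p_3+\frac87\ \le\ 2\cdot\OPT+\frac87 .
\]
Now multiply by $\max\{1,\frac7{11}(1+t)\}$. The left side becomes at least $k_1+(1+t)k_2+k_3=\FF$, and the additive term becomes at most $\frac{16}{11}$.
\end{proof}

\begin{corollary}[{\cite[Theorem~5.9]{MNP}}]\label{cor:mnp}
For jobs of duration $1$ with arrival times $0$ and $t\in[47/84,1)$, the asymptotic competitive ratio of \FF is at most $\frac{168}{131}(1+t)$.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:main} applies because $\frac{47}{84}>\frac12$. We have $\frac{14}{11}=\frac{168}{132}<\frac{168}{131}$ and $2=\frac{168}{131}\bigl(1+\frac{47}{84}\bigr)\le\frac{168}{131}(1+t)$.
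\end{proof}

This completes the proof of the main theorem. The assumption $t<1$ loses nothing: for $t\ge1$ the two batches never overlap, and applying~\eqref{eq:pair} to each gives $\FF\le2\lceil A\rceil+2\lceil Y\rceil\le2\cdot\OPT$.

Keeping the middle terms of the two lemmas recovers the extensions to smaller $t$.

\begin{corollary}[{\cite[Corollaries~5.11 and~5.12]{MNP}}]\label{cor:restricted}
Consider jobs of duration $1$ with arrival times $0$ and $t<1$. Suppose that either $t\ge41/90$ and $k_3=0$, or $t\ge1/28$ and $k_1=k_3=0$. Then $\FF\le\frac{168}{131}(1+t)\cdot\OPT+3$.
\end{corollary}

\begin{proof}
Add $7$ times the first inequality of Lemma~\ref{lem:late} to $4$ times the first inequality of Lemma~\ref{lem:early}. Since $\lceil X+Y\rceil\le A+2Y+1$, we get
\[
\tfrac{15}{2}k_1+11k_2+7k_3\ \le\ 13A+14Y+L+15 .
\]
A server of $\OPT$ in category $C$ or $E$ contributes at most $14$ to $13A+14Y+L$. A server in category $D$, with early jobs of total size $a$ of which $\ell\in\{0,1\}$ are large, contributes at most $14+\ell-a<14+\frac12\le14(1+t)$. So the right side is at most $14\cdot\OPT+15$.

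Multiply by $\frac{12}{131}(1+t)$. The coefficient of $k_2$ becomes larger than $1+t$. The coefficient of $k_1$ becomes $\frac{90}{131}(1+t)$, which is at least $1$ when $t\ge41/90$. The additive term becomes less than $3$.
\end{proof}

\subsection{Strict Upper Bound: Arrival Times $0$ and $1/2$}

Lemma~\ref{lem:late} has no additive loss, so it gives a strict bound when combined with a strict bound for the early jobs. For $t=1/2$ the factor $2$ is enough.

\begin{theorem}[{\cite[Theorem~5.18]{MNP}}]\label{thm:strict}
If all jobs have duration $1$ and arrive at time $0$ or $1/2$, then $\FF\le2\cdot\OPT$. By scaling, the same holds for duration $2$ and arrival times $0$ and $1$.
\end{theorem}

\begin{proof}
We have $\frac12(k_1+k_2)\le\lceil A\rceil\le p_1+p_2$. This is trivial if there are no early jobs, and otherwise follows by applying~\eqref{eq:pair} to the early jobs alone. Adding Lemma~\ref{lem:late} gives
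\[
\FF=k_1+\tfrac32k_2+k_3\ \le\ 2p_1+3p_2+2p_3=2\cdot\OPT .\qedhere
\]
\end{proof}

\subsection{Tight Competitive Ratio for $10/17\le t<1$}

In this subsection only, we use two published results.
\begin{itemize}
\item D\'osa and Sgall~\cite{DS}: if a list of items can be packed into $p$ unit bins, then \FF packs it into at most $\frac{17}{10}p$ bins.
\item Masoori, Narayanan and Pankratov~\cite[Theorem~5.1]{MNP}: for each $t\in(0,1)$, with duration $1$ and arrival times $0$ and $t$, the asymptotic competitive ratio of \FF is at least $\frac{34}{27}(1+t)$.
\end{itemize}

\begin{theorem}\label{thm:tight}
For jobs of duration $1$ with arrival times $0$ and $t\in[10/17,1)$, the strict and asymptotic competitive ratios of \FF both equal $\frac{34}{27}(1+t)$.
\end{theorem}

\begin{proof}
The early jobs fit into $p_1+p_2$ bins, so $\frac{10}{17}(k_1+k_2)\le p_1+p_2$ by the first result. Adding Lemma~\ref{lem:late} gives
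\[
\frac{37}{34}k_1+\frac{27}{17}k_2+k_3\ \le\ 2p_1+3p_2+2p_3\ \le\ 2\cdot\OPT .
\]
Multiplying by $\frac{17}{27}(1+t)\ge1$ yields $\FF\le\frac{34}{27}(1+t)\cdot\OPT$. The second result is the matching lower bound.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For equal duration jobs with two arrival times, both upper bounds of~\cite{MNP} on \FF come from adding Lemma~\ref{lem:late} to a bin packing bound for the early jobs. The factor $2$ gives the strict bound at $t=1/2$, and the factor $7/4$ gives the asymptotic bound for $t\ge47/84$. The optimal factor $17/10$ gives the exact ratio for $t\in[10/17,1)$. We have not determined the exact ratio for $t<10/17$, or for more than two arrival times.

\end{document}
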